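# Independent Component Analysis beyond the Resolution of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Haar projection at level $j$ of a mixed density gives the law of the observed signal rounded to a grid of mesh $2^{-j}$. We study what it retains of an ICA model whose $d$ sources have unknown, compactly supported densities of Besov regularity $s>2$. The results hold outside a set of mixing matrices of arbitrarily small measure. When $s$ exceeds a large threshold depending only on $d$, the projection determines the unrounded density within $2^{-j(ds-\kappa)}$, with $\kappa$ depending only on $d$. The usual approximation bound is $2^{-js}$, and $2^{-jds}$ cannot be beaten. If in addition $d\ge3$, the minimax rate for the mixing matrix from $n$ rounded observations, with $n$ at most polynomial in $2^j$, is $n^{-1/2}+2^{-j(\gamma+o(1))}$, where $\gamma=(2d-1)s+d^2-d+1$. For all $s>2$ and $d\ge2$, the exponent lies between $ds+1$ and $\gamma$.

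## 1. Introduction

A signal submitted to source separation has nearly always been rounded, by a converter or by the scale on which it was recorded. Rounding comes after mixing, so the recorded signal is no longer a linear mixture of independent sources. One would like to know what is lost, and how fine the grid has to be.

In independent component analysis (ICA), the signal is $X=AS$, where $A$ is an invertible $d\times d$ matrix and $S$ has independent components with unknown densities $f_1,\dots,f_d$. With $b_\ell$ the rows of $B=A^{-1}$, the density of $X$ is
$$f_A(x)=|\det B|\,f_1(b_1\cdot x)\cdots f_d(b_d\cdot x).$$
For non-Gaussian sources, $f_A$ determines the columns of $A$ up to order and scale (Comon, 1994). From exact observations, $A$ can be estimated at rate $n^{-1/2}$ under regularity conditions (Samarov and Tsybakov, 2004; Chen and Bickel, 2006).

Barbedor (2005, 2006) based an ICA contrast on the projection $P_j$ onto level $j$ of a multiresolution analysis. In that work the choice of $j$ is the central question. The loss due to projecting is bounded by $2^{-js}$ through Besov membership, and the $2^{jd}$ coefficients are the computational price of the method. The projection is recomputed from exact data for each candidate matrix. For the Haar wavelet, the single projection $P_jf_A$ is precisely what rounded data give access to.

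The classical theory of rounding rests on Sheppard's (1898) corrections and on the aliasing formula (Widrow and Kollár, 2008). It recovers frequencies up to order $2^j$. Dithering removes the bias of moments, but has to be applied before rounding (Gray and Stockham, 1993); Weiss (2026) uses it for source separation. We know of no minimax result for nonparametric ICA from plainly rounded data.

In this paper we show that, for almost every $A$, the projection carries far more information than the bound $2^{-js}$ suggests. The sources have compact support and regularity $s>2$.

For $s\ge s_0(d)$, the projection determines $f_A$ within $2^{-j(ds-\kappa)}$, and no method does better than $2^{-jds}$ (Proposition 4.1). Up to the constant $\kappa(d)$, level $j$ of the mixture is worth level $dj$ of the sources. This gain is due to mixing, and disappears for $A=I$.

The matrix is determined more precisely still. For $d\ge3$ and $s\ge s_0(d)$, the exact exponent is
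$$\gamma=d(s+d)+(d-1)(s-1)=(2d-1)s+d^2-d+1 .$$
When $2^j$ is a power of $n$, the threshold for the parametric rate is therefore $2^j=n^{1/(2\gamma)}$ (Corollary 7.1).

The reason for the gain is that the $2^{jd}$ grid points project on each source axis with spacing about $2^{-jd}$. The slanted edge method of optics uses this effect for a single profile (Reichenbach et al., 1991). In frequency, a product density sampled on a generic lattice has little aliasing, as in Frolov's (1976) cubature; see Skriganov (1998) for generic lattices. Diophantine approximation also governs the rates in boxcar deconvolution (Johnstone and Raimondo, 2004). The new difficulty is that $d$ unknown profiles are multiplied together, and that frequencies of different sources are aliased onto one another.

The proofs give $\kappa$ of order $d^5$ and $s_0$ of order $d^7$, which are surely far from optimal. For smaller $s$, or for $d=2$, we only place the exponent of the matrix between $ds+1$ and $\gamma$. The estimator is of minimum distance type, and we claim no fast algorithm for it.

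## 2. Notations

We write $H=2^j$, $|\cdot|$ for the maximum norm, $\langle x\rangle=1+|x|$, and $e_\ell$ for the canonical vectors. The vector $\eta$ without its coordinate $\ell$ is $\eta_{-\ell}$. The Fourier transform is $\hat u(t)=\int u(x)e^{-2\pi\mathrm i t\cdot x}dx$.

The number $\varepsilon$ is arbitrary in $(0,1/10)$, and we always take $j\ge j_0$. The constants $c,C,j_0$ may depend on $\varepsilon$ and on the fixed classes and parameters, but not on $j$, $n$ or the members of the classes. The exponents $\kappa,\kappa_0,\kappa_1,\kappa_2$ and the threshold $s_0$ depend only on $d$.

■ *Sources*

Fix $d\ge2$, $s>2$ and $1\le p,q\le\infty$. Let $w$ be the density proportional to $\exp(-1/(1-z^2))$ on $(-1,1)$, and fix $L>\|w\|_{B_{spq}}$. The class $\mathcal F$ consists of the products $f=f_1\otimes\dots\otimes f_d$ of densities supported in $[-2,2]$ with $\|f_\ell\|_{B_{spq}}\le L$.

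The upper bounds use only the bounded support and the consequence
$$|\hat f_\ell(\omega+\mathrm iv)|\le C\langle\omega\rangle^{-s},\qquad\omega\in\mathbb R,\ |v|\le1.\tag{1}$$
In particular $f_\ell$ has $\lceil s\rceil-2\ge1$ bounded derivatives.

The lower bounds use the following standard fact. If $u$ is supported in $[-2,2]$ and $\|u^{(a)}\|_\infty\le\Omega^a$ for all integers $0\le a\le s+1$, with $\Omega\ge1$, then $\|u\|_{B_{spq}}\le C\Omega^s$.

■ *Mixing matrices*

Matrices range over a compact set $\mathcal K$ of invertible matrices, and $a_\ell$ denotes column $\ell$ of $A$. The loss is
$$\theta(A,A')=\min_\pi\max_\ell\ \mathrm{angle}(\mathbb Ra_\ell,\mathbb Ra'_{\pi(\ell)}),$$
where $\pi$ runs over permutations.

When comparing $(A,f)$ with $(A',g)$, we permute the columns of $A'$ and rescale them by bounded factors so that $\|A-A'\|\le C\theta(A,A')$. We change $g$ accordingly, leaving $g_{A'}$ unchanged. Then $g$ still has bounded support and satisfies (1), and
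$$\|g_A-g_{A'}\|_\infty+\|g_A-g_{A'}\|_1\le C\theta(A,A').\tag{2}$$

■ *Haar projection and aliasing*

The projection $P_ju$ replaces $u$ by its average on each cell of the grid $2^{-j}\mathbb Z^d$. Let $[x]=2^{-j}\lfloor2^jx\rfloor$. The law of $[X]$ and the function $P_jf_A$ determine each other.

For compactly supported $u\in L_2$, put $\tilde u(t)=\int u(x)e^{-2\pi\mathrm it\cdot[x]}dx$, which depends only on $P_ju$. Expanding the periodic function $e^{2\pi\mathrm it\cdot(x-[x])}$ in Fourier series gives, for real or complex $t$,
$$\tilde u(t)=\sum_{m\in\mathbb Z^d}\hat u(t+Hm)V(t+Hm),\qquad V(t)=\prod_{i=1}^d\frac{H(e^{2\pi\mathrm it_i/H}-1)}{2\pi\mathrm i\,t_i}.\tag{3}$$
The numerator of $V$ is the same in all terms, and $|V|\le1$ on $\mathbb R^d$. Since $\hat f_A(t)=\hat f(A^\top t)$, source frequencies are aliased modulo the lattice $\Lambda=HA^\top\mathbb Z^d$.

We measure projections by
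$$\|u\|_{(j)}=\sup_{t\in[-1,1]^d}|\tilde u(t)|+H^{-d}\|P_ju\|_1\le2\|P_ju\|_1 .$$

■ *Admissible sets*

Let $\mathcal M$ be the set of nonzero integer vectors with at most two nonzero entries. For $m\in\mathcal M$ and $1\le k\le d$, put
$$Q_k(m)=|m|\Big(H^{-1}+\min_{\ell\ne k}|m\cdot a_\ell|\Big),\qquad\rho_k(m)=\max\{H^\varepsilon,Q_k(m)\}.$$
A compact set $\mathcal A\subset\mathcal K$ is *admissible* if the following conditions hold for every $\varepsilon$, with $c$ and $j_0$ common to all $A\in\mathcal A$.

**(A1)** The entries and the $2\times2$ minors of $A$ and $B$ are nonzero. So is $\sum_\ell B_{\ell i}\,(m^\ell\cdot a_\ell)$, for each $i$ and all integer vectors $m^1,\dots,m^d$ that are not all equal.

**(A2)** For $m\in\mathbb Z^d\setminus\{0\}$, we have $\prod_\ell|m\cdot a_\ell|\ge c|m|^{-\varepsilon}$ and $|m\cdot b_1|\ge c|m|^{1-d-\varepsilon}$. For $m\in\mathcal M$, we have $|m\cdot a_\ell|\ge c|m|^{-1-\varepsilon}$ for all $\ell$.

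**(A3)** (Required only if $d\ge3$.) Let $m\in\mathcal M$ and $\xi^0=H(m\cdot a_k)e_k$. Let $\rho$ be a power of 2 with $\rho_k(m)\le\rho\le H^{1/(d+8)}$. Then:

- (i) $\mathrm{dist}(\xi^0,\Lambda)\ge H^{1/3}$.
- (ii) Let $\eta,\eta'\in\xi^0+\Lambda$ have norm at most $2H^{d-\varepsilon}$. If $|\eta_{-\ell}|\le2\rho$ and $|\eta'_{-\ell'}|\le2\rho$ with $\ell\ne\ell'$, then $|\eta_r-\eta'_r|>\rho^{-d-4}$ for some $r\notin\{\ell,\ell'\}$.

By Lemma 8.2, admissible sets fill $\mathcal K$ up to arbitrarily small Lebesgue measure. We record three consequences of (A1) and (A2).

**(B1)** *A box parallel to the axes, with sides at least 1 and volume at most $2^dH^{d-\varepsilon}$, contains at most one point of any translate of $\Lambda$.* Indeed, by (A2) with a smaller $\varepsilon$, a nonzero $\lambda\in\Lambda$ with $|\lambda|\le2^dH^d$ has $\prod_\ell|\lambda_\ell|\ge cH^{d-\varepsilon/2}$.

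**(B2)** *For $m\in\mathcal M$, at most one index $\ell$ has $|m\cdot a_\ell|<c|m|$.* This follows from the condition on minors.

**(B3)** *For $\rho\ge H^\varepsilon$ and each $\ell$, at most $C\rho^3$ vectors $m\in\mathcal M$ satisfy $|m|(H^{-1}+|m\cdot a_\ell|)\le\rho$.* In a coordinate plane and for $r\le|m|<2r$, the numbers $m\cdot a_\ell$ lie in $[-\rho/r,\rho/r]$ and are $cr^{-1-\varepsilon}$ apart. There are thus at most $C\rho r^\varepsilon$ of them, and we sum over dyadic $r\le\rho H$.

## 3. The mixing matrix seen by pairs of sensors

In Sections 3 to 5, $A$ belongs to an admissible set, $A'$ is arbitrary in $\mathcal K$, and $f,g\in\mathcal F$. The two models are aligned as in (2). We put
$$\theta=\theta(A,A'),\qquad\Delta=\|f_A-g_{A'}\|_{(j)},\qquad D=\|P_j(f_A-g_A)\|_1,\qquad\delta_\ell=\hat f_\ell-\hat g_\ell .$$
By (2), $D\le H^d\Delta+C\theta$.

The bivariate margins of $X$ suffice to locate $A$, as in ICA with fewer sensors than sources (Eriksson and Koivunen, 2004). They are affected only by the aliases indexed by $\mathcal M$.

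**Lemma 3.1 (reduction to aliasing)**

*We have $\theta\le C(\Delta+\Sigma)$, where*
$$\Sigma=\sup_{|t|\le1}\sum_{m\in\mathcal M}\frac{|\hat f-\hat g|\big(A^\top(t+Hm)\big)}{\prod_i\langle Hm_i\rangle}.$$

**Proof.** Fix a small $\theta_0>0$. If $\theta\ge\theta_0$, then $\Delta\ge c$. Otherwise there would be a sequence of pairs with $j\to\infty$, $\Delta\to0$ and $\theta\ge\theta_0$, which we may take convergent by the Arzelà–Ascoli theorem. In the limit $\hat f_A=\hat g_{A'}$ near 0, hence everywhere by analyticity. This contradicts Comon's theorem. So assume $\theta\le\theta_0$.

Let $\beta$ be the supremum of $|\hat f_A-\hat g_{A'}|(t)$ over the points $|t|\le1$ of the coordinate planes. At such a point, (3) involves only $m\in\mathcal M\cup\{0\}$, and $|V(t+Hm)|\le C/\prod_i\langle Hm_i\rangle$. Apply this to $f_A-g_A$. For $u=g_A-g_{A'}$, use instead $|\tilde u(t)-V(t)\hat u(t)|\le C\|u\|_1/H$. We obtain
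$$\beta\le C(\Delta+\Sigma+\theta/H).$$
It remains to prove $\theta\le C\beta$, for which we use the finite differences of Darmois (1953).

Work in the plane of coordinates $(1,i)$, and let $\bar a_\ell,\bar a'_\ell$ be the projected columns. With $\psi_\ell=\log\hat f_\ell$, we have for $|t|\le c$
$$\sum_\ell\psi_\ell(t\cdot\bar a_\ell)-\sum_\ell\log\hat g_\ell(t\cdot\bar a'_\ell)=O(\beta).$$
Fix $k$. For each $\ell\ne k$, take one difference along a vector orthogonal to $\bar a_\ell$ and one along a vector orthogonal to $\bar a'_\ell$. By (A1) and the smallness of $\theta_0$, these vectors can be scaled to have any small inner product $h$ with $\bar a_k$. Take a last difference along a vector of fixed small length orthogonal to $\bar a'_k$. Its inner product $h_0$ with $\bar a_k$ is, in modulus, of the order of the angle between $\bar a_k$ and $\bar a'_k$.

Only $\psi_k$ survives. Writing $\nabla_h$ for the difference of step $h$, we get
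$$|h_0|\,|\nabla_h^{2d-2}\psi_k'(x)|\le C(\beta+h_0^2),\qquad|x|,|h|\le c .$$
The supremum of $|\nabla_h^{2d-2}\psi'_k(x)|$ is bounded below on the class, by compactness. Indeed, if it vanished, $\hat f_k$ would be the exponential of a polynomial. Being of exponential type, it would be the transform of a point mass.

Hence $|h_0|\le C\beta$ when $\theta_0$ is small. The first entries of the columns are bounded away from zero, so the angles in the planes $(1,i)$ control $\theta$. □

**Proposition 3.1 (first bound for the mixing matrix)**

*For all $d\ge2$ and $s>2$,*
$$\theta\le C\big(\Delta+2^{-j(ds+1-\varepsilon)}\big).$$

**Proof.** By (A2),
$$\prod_\ell\langle Hm\cdot a_\ell\rangle\ge c\max\{H^d|m|^{-\varepsilon},|m|\}\ge cH^{d-2d\varepsilon}|m|^\varepsilon .$$
Moreover $\sum_{m\in\mathcal M}|m|^{-\varepsilon s}/\prod_i\langle Hm_i\rangle\le C/H$. So (1) gives $\Sigma\le CH^{-ds-1+2ds\varepsilon}$, and $\varepsilon$ is arbitrary. □

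## 4. Recovery of the density beyond level $j$

The transform of a product density is concentrated near the coordinate axes. For $2\le\sigma\le H^{1/3}$, put
$$N=H^{d-\varepsilon}\sigma^{1-d},\qquad T_\ell=\{\eta:\ |\eta_\ell|\le N,\ |\eta_{-\ell}|\le\sigma\}.\tag{4}$$
By (B1), each tube $T_\ell$ contains at most one point of a translate of $\Lambda$. Different tubes do overlap modulo $\Lambda$. We separate their contributions by means of the denominators in (3).

**Lemma 4.1 (uniform control of the source frequencies)**

*Let $\kappa_0=3d^4+d+1$ and $s\ge3\kappa_0+1$. Then*
$$Y:=\max_\ell\sup_{\omega\in\mathbb R}|\delta_\ell(\omega)|\le CH^{d\kappa_0}(D+H^{-ds}).$$

**Proof.** In (4) take $\varepsilon=1/s$ and $\sigma=H^{\kappa_0/(s-1)}$. Assume $Y>0$, and choose $k,\omega$ with $|\delta_k(\omega)|=Y$. We shall prove
$$Y\le CH^{3d^4}E,\qquad E=D+N^{1-s}+YH^d\sigma^{1-s}.\tag{5}$$
The last term of $E$ contributes $CY/H$ and is absorbed. Since $N^{1-s}\le H^{-ds+d+1+(d-1)\kappa_0}$, the lemma follows.

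If $|\omega|>N$, then (5) follows from (1). Suppose $|\omega|\le N$. Write
$$(\hat f-\hat g)(\eta)=\sum_\ell\delta_\ell(\eta_\ell)\prod_{r<\ell}\hat g_r(\eta_r)\prod_{r>\ell}\hat f_r(\eta_r).\tag{6}$$
Fix $k'\ne k$ and let $\zeta=xe_k+ye_{k'}$ with $|x|,|y|\le1$. Apply (3) to $f_A-g_A$ at $t=B^\top(\omega e_k+\zeta)$. We get a sum of modulus at most $D$, whose terms are indexed by $\eta\in\omega e_k+\Lambda$ and by $\ell$, and are evaluated at $\eta+\zeta$.

A unit cube contains at most one such $\eta$. By (1), the terms with $|\eta_\ell|>N$ add up to at most $CN^{1-s}$. Those with $|\eta_\ell|\le N$ and $|\eta_{-\ell}|>\sigma$ add up to at most $CYN\sigma^{1-s}$. So the terms with $\eta\in T_\ell$, at most one for each $\ell$, have a sum of modulus at most $CE$.

*Low frequencies.* If $|\omega|\le\sigma$, then $\omega e_k$ lies in every tube. At $\zeta=0$ the retained sum is $\delta_k(\omega)V(\omega b_k)$, and $|V(\omega b_k)|\ge1/2$. This gives (5).

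*High frequencies.* Let $|\omega|>\sigma$. The retained points are $\omega e_k\in T_k$ and, for some $\ell\ne k$, a point $\eta^\ell=\omega e_k+HA^\top m^\ell\in T_\ell$ with $m^\ell\ne0$. For $\lambda=HA^\top m^\ell$ we have
$$Hm^\ell_i=B_{ki}\lambda_k+B_{\ell i}\lambda_\ell+O(\sigma).$$
Two zero entries in $m^\ell$ would give $|\lambda|\le C\sigma$ by (A1), whereas $|\lambda|\ge cH$. There are at most $d-1$ vectors $m^\ell$, so some index, say $i=1$, has $m^\ell_1\ne0$ for all of them.

Bernstein's inequality gives $|\delta_k'|\le CY$. The function of $(x,y)$ which (6) attaches to $T_k$ is $\delta_k(\omega+x)$ times $\hat f_{k'}(y)$ or $\hat g_{k'}(y)$. It therefore has modulus at least $Y/4$ for $|x|,|y|\le c$.

Within this square, choose a rectangle with sides at least $c'$ on which every $t_i$ stays at distance at least $c'$ from $H\mathbb Z$. This is possible because $B_{ki}\ne0$. On the rectangle, the numerator of $V$ and all denominators are bounded below in modulus.

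Divide the retained sum by the numerator of $V$ and by the function attached to $T_k$. We obtain
$$\Big|\frac1{R_0(x,y)}-\sum_r\frac{u_r(x)v_r(y)}{R_r(x,y)}\Big|\le\frac{CE}Y ,$$
where $R_0$ and the $R_r$ are the products $\prod_i(B^\top(\eta+\zeta))_i$ at the retained points. Lemma 8.1 applies with $\alpha_i=B_{ki}$, $\beta_i=B_{k'i}$ and $T=CH^d$. It gives $CE/Y\ge cH^{-3d^4}$, which is (5). □

**Proposition 4.1 (from level $j$ to level $dj$)**

*(a) Let $d\ge2$, $s\ge s_0$ and $\kappa=d\kappa_0+2d$. For $A$ in an admissible set, $A'\in\mathcal K$ and $f,g\in\mathcal F$,*
$$\|f_A-g_{A'}\|_\infty\le C2^{\kappa j}\big(\|f_A-g_{A'}\|_{(j)}+2^{-jds}\big).$$

*(b) For every $s>2$ and every $A\in\mathcal K$, there are $f,g\in\mathcal F$ with $P_jf_A=P_jg_A$ and $\|f_A-g_A\|_\infty\ge c2^{-jds}$.*

**Proof.** (a) Proposition 3.1 gives $\theta\le C(\Delta+H^{-ds})$, so $D\le C(H^d\Delta+H^{-ds})$. By Fourier inversion, $\|f_\ell-g_\ell\|_\infty\le2H^dY+CH^{d(1-s)}$. Conclude with Lemma 4.1 and (2).

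(b) Take all factors of $g$ equal to $w$. Let $J$, of order $H^d$, exceed the number of cells meeting the support of $g_A$. Place $J$ disjoint smooth bumps of width $1/J$ in $[-1/2,1/2]$. The projection is linear in the first factor, so some nonzero combination of the bumps can be added to that factor without changing the projection. This combination has integral zero. Scale it to have supremum $cJ^{-s}$, and the resulting $f$ belongs to $\mathcal F$. □

*Remark.* Some matrices have to be excluded in (a). For $A=I$, a perturbation of $f_1$ of size $c2^{-js}$ with mean zero on each cell is invisible.

## 5. The exact exponent for the mixing matrix

The aliases in $\Sigma$ involve the source frequencies $Hm\cdot a_k$. These can themselves be read on the full projection, which improves Proposition 3.1. To reach the exact exponent we must remove the factor $H^{d\kappa_0}$ at these frequencies. Put $\tau=H^{-d(s+d)}$.

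**Lemma 5.1 (sharp control at the aliased frequencies)**

*Let $d\ge3$, $s\ge s_0$ and $D\le\tau$. For all $k$, all $m\in\mathcal M$ and bounded $x$,*
$$|\delta_k(Hm\cdot a_k+x)|\le CH^{\varepsilon(s+d)}\,\tau\,\rho_k(m)^{\kappa_2}\,(H|m|)^d .$$

**Proof.** Put
$$\kappa_1=(d+4)(d-1),\qquad\kappa_2=3(\kappa_1+2)(d\kappa_0+d^2),\qquad\tau'=H^{\varepsilon(s+d)}\tau,$$
and take $s_0\ge2(\kappa_2+2d)$. By Lemma 4.1, $Y\le CH^{d\kappa_0+d^2}\tau$.

*Step 1: a linear identity without poles.* Let $v=c_0A^\top(1,\dots,1)$, with $c_0>0$ so small that $|v|\le1$. Define
$$F_\ell(\omega)=\hat f_\ell(\omega+\mathrm iv_\ell),\qquad\delta^*_\ell(\omega)=\delta_\ell(\omega+\mathrm iv_\ell),\qquad R(\eta)=\prod_i\big((B^\top\eta)_i+\mathrm ic_0\big).$$
As the supports are bounded, each of $\delta_\ell,\delta^*_\ell$ is the convolution of the other with a Schwartz function. In particular $|\delta^*_\ell|\le CY$.

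Use (3) at $t=B^\top\xi+\mathrm ic_0(1,\dots,1)$. There the numerator of $V$ is bounded below and $|\tilde u(t)|\le C\|P_ju\|_1$. Expand $\prod F_\ell-\prod(F_\ell-\delta^*_\ell)$. The terms with at least two factors $\delta^*$, summed over the lattice, are bounded by
$$C\Big(\sum_{a\in\mathbb Z}\min\{Y,\langle a\rangle^{-s}\}\Big)^2\le CY^{2-2/s}\le C\tau .$$
Hence, for every $\xi\in\mathbb R^d$,
$$\Big|\sum_{\eta\in\xi+\Lambda}\sum_rU_r(\eta)\Big|\le C\tau,\qquad U_r(\eta)=\frac{\delta^*_r(\eta_r)\prod_{r'\ne r}F_{r'}(\eta_{r'})}{R(\eta)}.\tag{7}$$
Let $y_r(\omega)=|\delta^*_r(\omega)|\langle\omega\rangle^{-d}$. Each factor of $R(\eta)$ has modulus at least $c\langle\eta_r\rangle/\langle\eta_{-r}\rangle$, so
$$|U_r(\eta)|\le Cy_r(\eta_r)\langle\eta_{-r}\rangle^{d-s},\qquad y_r(\omega)\le C\langle\omega\rangle^{-s-d}.\tag{8}$$

*Step 2: a weighted supremum.* Let $\xi^0=H(m\cdot a_k)e_k$ and
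$$W(\xi)=\rho_k(m)+\mathrm{dist}(\xi,\xi^0+\Lambda),\qquad Z=\max_\ell\sup_\omega\frac{y_\ell(\omega)}{W(\omega e_\ell)^{\kappa_2}}<\infty .$$
The weight $W$ is $\Lambda$-periodic and 1-Lipschitz. It suffices to show $Z\le C\tau'$, since convolution with the Schwartz function of Step 1 then gives the lemma.

Fix $\xi=\omega e_\ell$, and let $\rho$ be the power of 2 in $[W(\xi),2W(\xi))$. We prove
$$y_\ell(\omega)\le C\rho^{\kappa_2}(\tau'+Z/\rho).\tag{9}$$
As $\rho\ge H^\varepsilon$, this yields $Z\le C\tau'+Z/2$.

If $\rho\ge H^{1/(3(\kappa_1+2))}$, then (9) follows from the bound on $Y$. Assume the contrary, so that (A3) applies. Use the tubes (4) with $\sigma=\rho^{2(\kappa_1+1)/s}\le\rho$. Then
$$\sigma^{-s/2}=\rho^{-\kappa_1-1},\qquad\sigma H^{-1/3}\le\rho^{-\kappa_1-1},\qquad N^{-s-d}\le\tau'\rho^{4d(\kappa_1+1)}\le\tau'\rho^{\kappa_2-\kappa_1}.$$
If $|\omega|>N$, then (9) follows from (8). So assume $|\omega|\le N$.

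*Step 3: terms outside the tubes.* Apply (7) at $\xi+\zeta$, where $\zeta_\ell=0$ and $|\zeta|\le\sigma/2$. Index the terms $U_r(\eta+\zeta)$ by $\eta\in\xi+\Lambda$. By (B1), a box with one side $N$ and the other sides 1 contains at most one $\eta$. So (8) bounds the terms with $|\eta_r|>N$ by $CN^{-s-d}$ in total.

For $\eta'=\eta+\zeta$ we have $W(\eta'_re_r)\le2\rho\langle\eta'_{-r}\rangle$. Therefore
$$|U_r(\eta')|\le CZ\rho^{\kappa_2}\langle\eta'_{-r}\rangle^{\kappa_2+d-s}.$$
The terms with $|\eta_r|\le N$ and $|\eta_{-r}|>\sigma$ thus add up to at most $CZ\rho^{\kappa_2}\sigma^{-s/2}$.

*Step 4: terms inside the tubes.* There remain $\eta^\ell=\xi$ and, for some $r\ne\ell$, one point $\eta^r\in T_r$. A common translation of size at most $\rho$ moves these points into $\xi^0+\Lambda$. By (A3), $|\eta^r_r|\ge H^{1/3}/2$ for all of them. Also, each retained $r\ne\ell$ has an index $r^*\notin\{\ell,r\}$ with
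$$|\eta^r_{r^*}|>\rho^{-d-4}.$$
It follows that
$$R(\eta^r+\zeta)=R(\eta^r)\big(1+O(\sigma H^{-1/3})\big),\qquad|\delta^*_r(\eta^r_r+\zeta_r)/R(\eta^r)|\le CZ\rho^{\kappa_2}.$$
Together with Step 3, this gives
$$\Big|\sum_r\frac{\delta^*_r(\eta^r_r+\zeta_r)}{R(\eta^r)}\prod_{r'\ne r}F_{r'}(\eta^r_{r'}+\zeta_{r'})\Big|\le C\rho^{\kappa_2-\kappa_1}(\tau'+Z/\rho).\tag{10}$$

*Step 5: removal of the other sources.* For $i\ne\ell$, $F_i$ is the transform of $f^*_i(z)=f_i(z)e^{2\pi v_iz}$. This function is at least $c$ on some interval of length $c$. Let $\chi_i$ be a smooth bump of integral 1 on that interval, and put
$$\Gamma_i=\frac1{f^*_i}\prod_{r:\,r^*=i}\Big(1-\frac1{2\pi\mathrm i\,\eta^r_i}\frac{d}{dz}\Big)\chi_i .$$
The function $\omega'\mapsto\int F_i(\omega'+\zeta_i)\hat\Gamma_i(-\zeta_i)\,d\zeta_i$ is the transform of $f^*_i\Gamma_i$. It equals 1 at 0, and vanishes at each $\eta^r_i$ with $r^*=i$.

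If the product has $n_i$ factors, then $|\hat\Gamma_i(\zeta_i)|\le C\rho^{(d+4)n_i}\langle\zeta_i\rangle^{2-s}$, and $\sum_in_i\le d-1$. Restricting the integral to $|\zeta_i|\le\sigma/2$ changes it by at most $C\rho^{(d+4)n_i}\sigma^{-s/2}$.

Integrate the sum in (10) against $\prod_{i\ne\ell}\hat\Gamma_i(-\zeta_i)\,d\zeta_i$ over $|\zeta|\le\sigma/2$. This measure has total variation at most $C\rho^{\kappa_1}$, and each term factorizes. The term $r=\ell$ gives $(1+O(1/\rho))\,\delta^*_\ell(\omega)/R(\xi)$. Every other term gives $O(Z\rho^{\kappa_2-1})$, because of its factor of index $r^*$. Since $|R(\xi)|\le C\langle\omega\rangle^d$, we obtain (9). □

**Proposition 5.1 (sharp bound for the mixing matrix)**

*Let $d\ge3$ and $s\ge s_0$. For $A$ in an admissible set, $A'\in\mathcal K$ and $f,g\in\mathcal F$,*
$$\theta(A,A')\le C\big(\|f_A-g_{A'}\|_{(j)}+2^{-j(\gamma-\varepsilon)}\big).$$

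**Proof.** Write $\rho=\rho_k(m)$. By (A2), $Q_k(m)\ge cH^{-\varepsilon}$, hence $Q_k(m)\ge cH^{-2\varepsilon}\rho$. By (B2),
$$\prod_{\ell\ne k}\langle Hm\cdot a_\ell\rangle\ge cH^{d-1}Q_k(m)|m|^{d-3}\ge cH^{d-1-2\varepsilon}\rho\,|m|^{d-3}.$$
With (1) and (6), this gives
$$\Sigma\le CH^{-(d-1-2\varepsilon)s}\sum_k\sum_{m\in\mathcal M}\frac{\sup_{|x|\le C}|\delta_k(Hm\cdot a_k+x)|}{\rho^{s}\,|m|^{d-3}\prod_i\langle Hm_i\rangle}.\tag{11}$$
By (B3), $\sum_m\rho_k(m)^{-4}\le C$.

Suppose $D>\tau$. Lemma 4.1 gives $Y\le CH^{d\kappa_0+d^2}D$. Then (11) yields $\Sigma\le CH^{-d}D\le C\Delta+CH^{-d}\theta$, and Lemma 3.1 gives $\theta\le C\Delta$.

Suppose $D\le\tau$. We claim that
$$\frac{(H|m|)^d}{\prod_i\langle Hm_i\rangle}\le CH^{d-1}\rho^d|m|^{d-3}.$$
Let $C_1$ be a large constant. If $|m|\le C_1\rho$, the claim holds because the denominator is at least $H|m|$. Otherwise $|m\cdot a_\ell|\le1/C_1$ for some $\ell$. By (A1), $m$ then has two entries of order $|m|$. The left side is at most $C(H|m|)^{d-2}$, and $|m|\le\rho H$ proves the claim.

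Inserting Lemma 5.1 in (11) now gives
$$\Sigma\le CH^{\varepsilon(3s+d)}\,\tau\,H^{-(d-1)(s-1)}=CH^{-\gamma+\varepsilon(3s+d)}.$$
Lemma 3.1 concludes, $\varepsilon$ being arbitrary. □

## 6. Two models with nearly the same projection

We now show that $\gamma$ cannot be improved. Oscillations of frequency about $H$ in all $d$ sources can beat together and move the signal inside the cells, imitating a change of $A$. One of these oscillations is absent from the competing model. It is hidden by a further perturbation of frequency about $H^d$.

Let $A_\vartheta$ be the matrix $A$ with $a_2$ replaced by $a_2+\vartheta a_1$.

**Proposition 6.1 (imitation of a shear)**

*Let $d\ge2$, $s>2$, let $K$ be a positive integer, and put $\vartheta=2^{-j(\gamma+\varepsilon)}$. For $A$ in an admissible set, there are $f,g\in\mathcal F$ such that*
$$\|P_j(f_A-g_{A_\vartheta})\|_1\le C2^{-jK}.$$

**Proof.** After dividing $\varepsilon$ by $s+2d+1$, we may write
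$$h=H^{-d-\varepsilon},\qquad\alpha=H^{d-2\varepsilon}h^{s+d},\qquad\beta=H^{-s-\varepsilon},\qquad\vartheta=\alpha\beta^{d-1}/H .$$
Reversing axes preserves the grid, so assume that $b_1$ has positive entries. We use both coordinates $x$ and $z=Bx$, and put $\mathbf w(z)=\prod_\ell w(z_\ell)$.

For a function $v$ of $z$, let $\mathcal Iv(x)=\int_{Az'\le x}v(z')\,dz'$. Write $v\approx v'$ if $\mathcal I(v-v')=O(H^{-K})$ at all grid points of a fixed large ball. Cell masses are alternating sums of these values, and $O(H^d)$ cells are involved. As $K$ is arbitrary, it suffices to obtain this relation between the two densities, expressed in $z$.

*Step 1: oscillations that imitate derivatives.* Let $v$ be smooth with compact support, and $\Omega=2\pi MH$ with $M$ a positive integer. On the grid, $\cos\Omega x_i=1$ and $\sin\Omega x_i=0$. Integration by parts gives
$$v\sin\Omega x_i\approx\sum_{a=0}^{K-1}(-1)^{a+1}\Omega^{-2a-1}\partial_{x_i}^{2a+1}v .$$
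For any set $E$ of $K$ positive integers, a Vandermonde system therefore provides constants $c_M$ such that
$$\sum_{M\in E}c_M\,v\sin(2\pi MHx_i)\approx H^{-1}\partial_{x_i}v.\tag{12}$$
Choose disjoint such sets $E_{i\nu}$, for $1\le i\le d$ and $1\le\nu\le K$. In the sums below, $M$ runs over their union and determines $i$ and $\nu$.

Define, as functions of one variable $y$,
$$f_\ell(y)=w(y)\Big[1+\beta\sum_My^{\nu\mathbf 1_{\ell=2}}\cos(2\pi MHA_{i\ell}\,y)\Big],\qquad\ell\ge2,$$
$$u(y)=2^{d-1}\alpha\sum_Mc_MA_{i1}\frac{(-1)^\nu\vartheta^{\nu-1}}{\nu!}\,w^{(\nu-1)}(y)\sin(2\pi MHA_{i1}\,y).$$
Let $f_{-1}=f_2\otimes\dots\otimes f_d$ and $g=w\otimes f_{-1}$. In the coordinates $z$, the density $g_{A_\vartheta}$ is $w(z_1-\vartheta z_2)f_{-1}$. By Taylor's formula, the difference $(w+u)\otimes f_{-1}-w(z_1-\vartheta z_2)f_{-1}$ equals, up to $O(H^{-K})$,
$$\Psi(z)=\Big[u(z_1)-\sum_{\nu=1}^K\frac{(-\vartheta z_2)^\nu}{\nu!}w^{(\nu)}(z_1)\Big]f_{-1}(z_{-1}).$$

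*Step 2: cancellation of the shear.* Expand $\Psi$ in complex exponentials. Each term has a frequency $\eta$ with $\eta_\ell=Hm^\ell\cdot a_\ell$, where each $m^\ell$ is 0 or one of the $\pm Me_i$. Put
$$v_\nu=\frac{(-z_2)^\nu}{\nu!}\,w^{(\nu-1)}(z_1)\,w(z_2)\cdots w(z_d).$$
The terms in which all the $m^\ell$ are equal add up to
$$-\sum_\nu\vartheta^\nu\partial_{z_1}v_\nu+H\sum_Mc_MA_{i1}\,\vartheta^\nu v_\nu\sin(2\pi MHx_i).$$
This is $\approx0$ by (12), since $\partial_{z_1}=\sum_iA_{i1}\partial_{x_i}$.

Every other term has a coefficient $O(\alpha)$, and an envelope which is a polynomial times a derivative of $\mathbf w$. By (A1), its frequency $B^\top\eta$ in the coordinates $x$ has all entries at least $cH$ in modulus. Integrate by parts repeatedly in each $x_i$. The derivatives of $\mathbf w$ are bounded by $C\mathbf w^{1-\varepsilon/(2K)}$, so at grid points
$$\mathcal I\Psi(x)=r_x+O(H^{-K}),\qquad|r_x|\le C\alpha H^{-d}\,\mathbf w(z)^{1-\varepsilon/(2K)},$$
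with $r_x$ real. Let $\mathcal X$ be the set of grid points where $\mathbf w(z)\ge H^{-2K}$. Outside $\mathcal X$ we have $r_x=O(H^{-K})$. On $\mathcal X$ we have
$$|r_x|\le CH^{-\varepsilon}h^{s+d}\,\mathbf w(z).\tag{13}$$

*Step 3: interpolation by one source.* Let $\phi$ be smooth with compact support. Slicing the orthant $\{x'\le x\}$ by the level sets of $b_1\cdot x'$ gives
$$\mathcal I(\phi^{(d)}\otimes f_{-1})(x)=\int_0^\infty\phi^{(d)}(z_1-r)G_x(r)\,dr,\qquad G_x(r)=r^{d-1}\int f_{-1}\big((z-rBy)_{-1}\big)\,d\mu(y).$$
Here $\mu$ is a fixed positive multiple of Lebesgue measure on the simplex $\{y\ge0,\ b_1\cdot y=1\}$. On bounded sets, $|G_x^{(a)}|\le CH^a$. After $d$ integrations by parts,
$$\mathcal I(\phi^{(d)}\otimes f_{-1})(x)=c_A\,\phi(z_1)f_{-1}(z_{-1})+\int_0^\infty\phi(z_1-r)G_x^{(d)}(r)\,dr,\tag{14}$$
where $c_A>0$ is $(d-1)!$ times the mass of $\mu$.

By (A2), the values $b_1\cdot x$ at the grid points of the ball are more than $2h$ apart. Let $\chi$ be smooth, even and supported in $(-1,1)$, with $\chi(0)=1$ and $\int_0^1r^a\chi(r)\,dr=0$ for integers $0\le a<K+2d$. Put
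$$\phi(y)=-\sum_{x\in\mathcal X}\frac{r_x}{c_Af_{-1}((Bx)_{-1})}\ \chi\Big(\frac{y-b_1\cdot x}h\Big).$$
At a grid point, the first term of (14) is $-r_x\mathbf 1_{x\in\mathcal X}$. The integral covers each bump entirely, by half, or not at all. The vanishing moments bound it by $CH^{2d}(hH)^{K+2d}\le CH^{-K}$. Hence
$$\Psi+\phi^{(d)}\otimes f_{-1}\approx0 .$$

*Step 4: membership in $\mathcal F$.* Take $f_1=w+u+\phi^{(d)}+H^{-K}w_0$, where $w_0\ge0$ is smooth, supported in $[-2,2]$ and equal to 1 on $[-1,1]$.

For $\ell\ge2$ we have $w/2\le f_\ell\le2w$. By (13), the bump attached to $x$ has a coefficient at most $CH^{-\varepsilon}h^{s+d}w(b_1\cdot x)$. So $\|\phi^{(d)}\|_{B_{spq}}\le CH^{-\varepsilon}$. Likewise $\|u\|_{B_{spq}}\le C\alpha H^s$ and $\|f_\ell-w\|_{B_{spq}}\le C\beta H^s$ for $\ell\ge2$. All these norms tend to zero.

The centres of the bumps are at distance at least $c/j$ from $\pm1$. So $w$ varies by at most a factor 2 over a bump, and $|\phi^{(d)}|\le w/4$. Also $|u|\le C\alpha w^{1-\varepsilon/(2K)}\le w/4+H^{-K}w_0$. Thus $f_1\ge0$.

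All factors have integral $1+O(H^{-K})$. Normalizing them completes the proof. □

## 7. Risk bounds and choice of the resolution

The experiment consists of the rounded observations $[X_1],\dots,[X_n]$, where the $X_i$ are independent with density $f_A$. Let $p_{n,j}$ be their histogram, that is, the function with the empirical Haar coefficients at level $j$.

Let $(\hat A,f^\circ)$ minimize $\|p_{n,j}-g_{A'}\|_{(j)}$, within $n^{-1/2}$, over $(A',g)\in\mathcal K\times\mathcal F$. Searching in a countable dense subset makes this choice measurable. The estimator does not depend on the admissible set.

**Proposition 7.1 (minimax risk)**

*Let $\mathcal A$ be admissible and of positive measure, with $d\ge2$ and $s>2$. Suprema are over $(A,f)\in\mathcal A\times\mathcal F$.*

*(a) We have $\sup E\,\theta(\hat A,A)\le C\big(n^{-1/2}+2^{-j(ds+1-\varepsilon)}\big)$. If $d\ge3$ and $s\ge s_0$, then*
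$$\sup E\,\theta(\hat A,A)\le C\big(n^{-1/2}+2^{-j(\gamma-\varepsilon)}\big).$$

*(b) For any fixed $K$ and $n\le2^{Kj}$, every estimator $\check A$ satisfies*
$$\sup E\,\theta(\check A,A)\ge c\big(n^{-1/2}+2^{-j(\gamma+\varepsilon)}\big).$$

*(c) If $s\ge s_0$, then $\sup E\|f^\circ_{\hat A}-f_A\|_\infty\le C2^{\kappa j}(n^{-1/2}+2^{-jds})$. Whatever $n$, every estimator of $f_A$ has maximal risk at least $c2^{-jds}$ in this norm.*

**Proof.** There are $O(H^d)$ cells of positive mass, so $E\|p_{n,j}-P_jf_A\|_1\le C(H^d/n)^{1/2}$. Expand $e^{-2\pi\mathrm it\cdot[x]}$ in a power series. An empirical moment of degree $a$ has standard deviation at most $C^an^{-1/2}$, so the expected supremum of the error over $|t|\le1$ is $O(n^{-1/2})$. Therefore
$$E\|f^\circ_{\hat A}-f_A\|_{(j)}\le2E\|p_{n,j}-f_A\|_{(j)}+n^{-1/2}\le Cn^{-1/2}.$$
Parts (a) and (c) now follow from Propositions 3.1, 4.1 and 5.1.

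For (b), enclose $\mathcal A$ in an open set of less than twice its measure. The map $A\mapsto A_\vartheta$ preserves measure, and for small $\vartheta$ it sends $\mathcal A$ into this open set. So for every small $\vartheta$ there is $A\in\mathcal A$ with $A_\vartheta\in\mathcal A$. Moreover $\theta(A,A_\vartheta)\ge c\vartheta$.

We apply Le Cam's two point bound twice. First take $\vartheta=cn^{-1/2}$ and all sources with density $w$. Since $\sqrt w$ is smooth, the squared Hellinger distance between the two laws is at most $C\vartheta^2$, even before rounding. Next take the two models of Proposition 6.1, with an integer larger than $K+1$ in place of $K$. The laws of their rounded samples are within $C2^{-j}$ in total variation. □

**Corollary 7.1 (critical resolution)**

*Let $d\ge3$, $s\ge s_0$, and let $\mathcal A$ be admissible and of positive measure. Suppose that $j/\log_2n\to a>0$.*

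*If $a>1/(2\gamma)$, the minimax risk for the mixing matrix is of order $n^{-1/2}$, as with exact observations. If $a<1/(2\gamma)$, it is $n^{-a\gamma+o(1)}$.*

**Proof.** Apply parts (a) and (b) of Proposition 7.1 with $K>1/a$, and let $\varepsilon\to0$. □

## 8. Appendix

**Lemma 8.1 (separation by denominators)**

*Let $I,I'\subset[-1,1]$ be intervals of length at least $c$, and let $\nu\le d-1$ and $T\ge2$. For $0\le r\le\nu$, let*
$$R_r(x,y)=\prod_{i=1}^d(\alpha_ix+\beta_iy+t_{ri}),\qquad|t_{ri}|\le T,$$
*have real coefficients. Assume that:*

- *$\alpha_i$, $\beta_i$ and $\alpha_i\beta_{i'}-\alpha_{i'}\beta_i$ (for $i\ne i'$) have moduli in $[c,1/c]$;*
- *$|R_r|\ge c$ on $I\times I'$;*
- *$|t_{r1}-t_{01}|\ge1$ for $r\ge1$.*

*Then, for all bounded complex functions $u_r,v_r$,*
$$E:=\sup_{I\times I'}\Big|\frac1{R_0(x,y)}-\sum_{r=1}^\nu\frac{u_r(x)v_r(y)}{R_r(x,y)}\Big|\ge c'T^{-3d^3},$$
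*where $c'$ depends only on $c$ and $d$.*

**Proof.** Regard $x\mapsto u_r(x)/R_r(x,\cdot)$ as a function with values in the field of rational functions of $y$. Keep a maximal subfamily that is linearly independent over this field, and call its size $\nu$ again. With new $v_r$, the bound $E$ still holds for all but finitely many $y$.

By independence, the determinant
$$M(y)=\det\big(u_r(x_a)/R_r(x_a,y)\big)_{1\le a,r\le\nu}$$
is not identically zero for some $x_1,\dots,x_\nu\in I$. (We set $M=1$ if $\nu=0$.) Choose these points so that $\mu=\sup_{I'}|M|$ is at least half its supremum over all choices.

For $x\in I$, let $\mathcal D(x,y)$ be the determinant with rows indexed by $x,x_1,\dots,x_\nu$ and columns $1/R_0,\ u_1/R_1,\dots,u_\nu/R_\nu$. Subtract from the first column the others, multiplied by the $v_r(y)$, and expand along it. By the choice of the points, and by continuity in $y$, we get $|\mathcal D|\le2(\nu+1)\mu E$ on $I\times I'$.

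Multiply $\mathcal D$ by $\prod_{r=0}^\nu\big[R_r(x,y)\prod_aR_r(x_a,y)\big]$. The result is a polynomial in $y$ of degree at most $d^3$, bounded by $CT^{d^3}\mu E$ on $I'$. It is therefore bounded by $CT^{2d^3}\mu E$ at the root
$$y(x)=-(\alpha_1x+t_{01})/\beta_1$$
of $R_0(x,\cdot)$.

In the expansion of this polynomial along the original first column, every term but the first keeps the factor $R_0(x,y)$, and so vanishes at $y(x)$. What remains is
$$P(y(x))\ \prod_{r\ge1}R_r(x,y(x))\ \prod_aR_0(x_a,y(x)),\qquad P=M\prod_{r\ge1,\,a}R_r(x_a,\cdot).$$
The polynomial $P$ has $\sup_{I'}|P|\ge c''\mu$, so $\sup_{x\in I}|P(y(x))|\ge c''T^{-d^3}\mu$ after decreasing $c''$.

Each of the other factors is a product of affine functions of $x$. Each such function either has a slope bounded below, or is a constant $t_{r1}-t_{01}$. For polynomials of bounded degree, the supremum on $I$ of a product is comparable to the product of the suprema. Hence $T^{-d^3}\mu\le CT^{2d^3}\mu E$. □

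**Lemma 8.2 (admissible sets are large)**

*For every $a>0$, there is an admissible set $\mathcal A\subset\mathcal K$ such that $\mathcal K\setminus\mathcal A$ has measure at most $a$.*

**Proof.** Conditions (A2) and (A3) become stronger as $\varepsilon$ decreases, so countably many values of $\varepsilon$ suffice. It is then enough to prove each condition for almost every $A$, with constants depending on $A$. Removing sets of small measure makes the constants uniform, and we pass to a compact subset.

Let the columns be independent and uniform on a large ball. For a nonzero integer vector $u$, we then have $P(|u\cdot a_\ell|\le x)\le Cx/|u|$.

*Condition (A1).* It asks that countably many rational functions of $A$ be nonzero, so we check that none is identically zero. This is clear for entries and minors. For the last expression, suppose $m^\ell\ne m^{\ell'}$. Replacing $a_{\ell'}$ by $a_{\ell'}+xa_\ell$ replaces $b_\ell$ by $b_\ell-xb_{\ell'}$. The expression changes by $xB_{\ell'i}\,(m^{\ell'}-m^\ell)\cdot a_\ell$, so it is not constant.

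*Condition (A2).* For $0<b<1$, Markov's inequality gives
$$P\Big(\prod_\ell|m\cdot a_\ell|\le|m|^{-\varepsilon}\Big)\le C|m|^{-(d+\varepsilon)b},$$
which is summable when $b$ is close to 1. The Borel–Cantelli lemma gives the first bound. The other two are the usual Borel–Cantelli bounds for one linear form, and inversion of matrices preserves null sets.

From now on $d\ge3$, and we restrict $A$ to a compact set on which (A1) and (A2) hold uniformly.

*Condition (A3)(i).* We have $|m|\le\rho H$, so $|\xi^0|\le C\rho H^2$. If $|m\cdot a_k|<c|m|$, then (B2) gives $|m|^2\le C\rho$, and (A2) gives $|m\cdot a_k|\ge c/\rho$. In all cases $|\xi^0|\ge cH/\rho>H^{1/3}$. By (B1), the box $\{|\eta_k|\le2C\rho H^2,\ |\eta_{-k}|\le H^{1/3}\}$ contains no point of $\Lambda$ other than 0. This proves (i).

*Condition (A3)(ii), probabilistic part.* Put $\nu=\rho^{-d-4}$. Call $(\eta,\ell,\eta',\ell')$ a *collision* if it violates (ii). Let $\ell_0\ne k$ attain the minimum in $Q_k(m)$. We show that almost surely, for large $j$,
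$$\text{every collision with }\ell\ne\ell_0\text{ has }\eta'_\ell=0.\tag{15}$$

Fix $j,\rho,k,\ell_0,\ell,\ell'$ with $\ell\ne\ell_0$, and freeze all columns except $a_\ell$. Write $\eta=\xi^0+HA^\top u$ and $\eta'=\eta+HA^\top v$. In a collision, $m,u,v$ have norm at most $R=CH^{d-1-\varepsilon}$, and
$$|m|(H^{-1}+|m\cdot a_{\ell_0}|)\le\rho,\qquad|\eta_{-\ell}|\le2\rho,\qquad|v\cdot a_r|\le\nu/H\quad(r\ne\ell,\ell').$$
None of these conditions involves $a_\ell$. If the frozen columns can be completed to a matrix of our compact set, then (B3) and (B1) leave at most $C\rho^{d+2}$ pairs $(m,u)$.

We have $\eta'_\ell=H(v+u^*)\cdot a_\ell$, with $u^*=u+\mathbf 1_{\ell=k}\,m$. The event $0<|\eta'_\ell|\le2\rho$ requires $v\ne-u^*$, and then has conditional probability at most $C\rho/(H|v+u^*|)$.

Let $\mathcal N(x)$ count the integer vectors $0<|v|\le x$ with $|v\cdot a_r|\le2\nu/H$ for all $r\ne\ell,\ell'$. Taking differences shows that any ball of radius $x$ contains at most $1+\mathcal N(2x)$ candidates $v$. Uniformly in $u^*$, the sum of $1/|v+u^*|$ over the candidates is therefore at most
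$$C\sum_{x\text{ dyadic},\ 1\le x\le CR}\frac{1+\mathcal N(2x)}x .$$
Since $E\mathcal N(x)\le C(\nu/H)^{d-2}x^2$, this sum has expectation at most $C(1+\nu H)$.

So (15) fails with probability at most $C\rho^{d+3}(H^{-1}+\nu)\le C/\rho$. This is summable over the dyadic $\rho\ge2^{j\varepsilon}$ and over $j$, which proves (15).

*Condition (A3)(ii), conclusion.* Suppose that a collision exists. By symmetry we may assume $\ell\ne\ell_0$, so that $\eta'_\ell=0$. Put $\lambda=HA^\top m$. By (A2), the only points of $\xi^0+\Lambda$ with a zero coordinate are $\xi^0$ and $\xi^0-\lambda$.

By (i), $\ell'$ is the index of the strictly largest coordinate of $\eta'$ in modulus. If $\eta'=\xi^0$, then $\ell'=k\ne\ell_0$. If $\eta'=\xi^0-\lambda$, then $\ell_0$ indexes the smallest of its $d-1\ge2$ nonzero coordinates, so again $\ell'\ne\ell_0$.

Thus (15) also applies with the roles exchanged, and $\eta$ is one of the same two points. By (i), $\eta\ne\eta'$, so $\eta-\eta'=\pm\lambda$. But by (A2), every coordinate of $\lambda$ has modulus at least $cH(\rho H)^{-1-\varepsilon}\ge c\rho^{-3}>\nu$. This contradicts the definition of a collision. □
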